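# Sharp lower bounds for the curved part of a set with the Shapiro property, and the limits of the Abadie CQ as a test for calmness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Yao, and Zheng derived calmness from the strong Abadie constraint qualification (ACQ) under the Shapiro property, a two-point tangential estimate. We determine when a one-point estimate of higher order can take its place. Let $1\le p<2$, and suppose that a closed set $A\subset\mathbb R^n$ lies within $o(\|x-u\|^p)$ of its Clarke tangent cone at each of its points $u$. If $A$ is not convex near $a$, then the points near $a$ where the estimate of order two fails have non-$\sigma$-finite Hausdorff measure in dimension $\max\{k-2,0\}+p-1$. Here $k$ is the largest dimension of tangent cones arbitrarily close to $a$. The bound is attained by graphs of multifunctions that satisfy the strong ACQ with every modulus and are not Hölder calm of any order. For the two-point property with $1<p\le2$, the analogous dimension bound holds in every Banach space. For multifunctions from $\mathbb R$ to a Banach space $X$ of dimension at least two, it follows that the one-point property of order $p$ can replace the Shapiro property exactly when $p\ge2$ and $\dim X<\infty$. In that case it forces the graph to be locally convex.

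**Key words.** calmness, Abadie CQ, Shapiro property, local convexity, Hausdorff dimension

**AMS subject classifications.** 49J52, 90C31, 52A30, 28A78

## 1. Introduction

Consider a closed multifunction $M:Y\rightrightarrows X$ between Banach spaces and a point $(\bar y,\bar x)$ of its graph. For $q>0$, $M$ is *$q$-order calm* at this point if, for some $\tau>0$,
$$d(x,M(\bar y))\le\tau\|y-\bar y\|^q\quad\text{for all }(y,x)\in\operatorname{gph}M\text{ near }(\bar y,\bar x).$$
Calmness is the case $q=1$, and $\tau(M;\bar y,\bar x)$ denotes the infimum of the corresponding constants.

Write $T$ and $T_C$ for the Bouligand and Clarke tangent cones, $DM$ for the Bouligand derivative, and $B_X$ for the closed unit ball. The *strong ACQ* with modulus $\eta$ at $u\in M(\bar y)$ is the inclusion
$$DM(\bar y,u)(\eta B_Y)\subset T(M(\bar y),u)+B_X.$$
Let $\eta(M;\bar y,\bar x)$ be the supremum of the moduli valid at all $u\in M(\bar y)$ near $\bar x$.

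Wei, Yao, and Zheng [15] characterized calmness of convex multifunctions by this condition. Its nonconvex extension uses a notion due to Shapiro [12]. A closed set $A$ has the *$p$-order Shapiro property* at $a\in A$ if
$$d(x-u,T(A,u))=o(\|x-u\|^p)\quad\text{as }x,u\to a\text{ in }A.\tag{1.1}$$
The order is omitted when $p=1$.

**Theorem 1.1** (Shen, Yao, and Zheng [13, Theorem 4.2 and Corollary 4.6]). *If $\operatorname{gph}M$ has the Shapiro property at $(\bar y,\bar x)$, then*
$$\tau(M;\bar y,\bar x)\le 1/\eta(M;\bar y,\bar x).\tag{1.2}$$
*Equality holds if, in addition, $\dim X<\infty$.*

The later primal criterion of Wei, Théra, and Yao [14, Theorem 4.1] also assumes (1.1), in which both points move. On the other hand, [13] introduces a weak $p$-order property in which the base point is fixed. This suggests trying to improve Theorem 1.1 by giving up uniformity in $u$ in exchange for a higher order $p$. Bouligand cones cannot serve for this purpose, because the discrete counterexample in [13, Example 2.1] has the weak property of every order at every point. We therefore say that $A$ has the *weak $p$-order C-Shapiro property* at $u\in A$ if
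$$d(x-u,T_C(A,u))=o(\|x-u\|^p)\quad\text{as }x\to u\text{ in }A.\tag{1.3}$$

We settle the question through a lower bound. Call $u$ a *curved point* if (1.3) fails for $p=2$, and put
$$s(k,p):=\max\{k-2,0\}+p-1.$$
Suppose that $\dim X<\infty$, that (1.3) holds at all points near $a$ for some $p\in[1,2)$, and that $A$ is not convex near $a$. We prove that the curved points have Hausdorff dimension at least $s(k,p)$, where $k$ is the tangential dimension of $A$ at $a$ defined in section 2. Thus (1.2) holds for graphs whose curved part has smaller dimension. At dimension $s(k,p)$ it can fail completely. In infinite dimensions it can fail with no curved points at all, although the dimension bound survives for the two-point property (1.1).

The closest geometric results are the following.

- A closed, connected, locally convex set is convex, by the Tietze–Nakajima theorem and its extension by Klee [5].
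- Borwein [2] characterized convexity by the global inclusions $A\subset u+T(A,u)$.
- Federer [3, Theorem 4.18] characterized positive reach in $\mathbb R^n$ by a uniform quadratic tangential estimate.
- For paraconvex multifunctions, the collapse to convexity above order two goes back to Rolewicz [11].
- Pokorný and Rmoutil [8] studied exceptional sets for the local convexity of functions.

Our finite-dimensional theorem requires no uniformity in $u$, allows an exceptional set, and applies to sets that may have empty interior or several sheets.

Sections 2 and 3 collect the tools. The lower bounds are proved in section 4, their sharpness in section 5, and their consequences for calmness in section 6.

## 2. Preliminaries

Throughout, $A$ is a closed subset of a Banach space $X$, $B(a,r)$ is an open ball, and $\mathcal H^s$ is Hausdorff measure. A property holds *around* $a$ if it holds at every point of $A$ near $a$. We call $A$ *convex near* $a$ if some $A\cap B(a,r)$ is convex.

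Let $E(A)$ be the set of curved points, and let $E^*(A)$ be the set of points at which the 2-order Shapiro property fails. Neither set contains a point near which $A$ is convex. The *tangential dimension* of $A$ at $a$ is
$$k(A,a):=\lim_{r\downarrow0}\ \sup\{\dim\operatorname{span}T(A,u):u\in A\cap B(a,r)\}.$$

For $p\ge1$, condition (1.3) implies $T(A,u)=T_C(A,u)$, so this cone is convex. For $p=1$ in finite dimensions, compactness of the sphere shows that (1.3) is equivalent to this equality, that is, to Clarke regularity.

Besides the theorem in [5] and Ekeland's principle, we use three facts about a closed set $A\subset\mathbb R^n$.

**(F1)** $T_C(A,b)=\liminf_{A\ni u\to b}T(A,u)$ [10, Theorem 6.26].

**(F2)** If $b$ is a boundary point and $T_C(A,b)$ has nonempty interior, then near $b$, in suitable linear coordinates, $A$ is the epigraph of a Lipschitz function [9].

**(F3)** If $V$ is open and $v(u)\in T(A,u)$ is continuous on $A\cap V$, then from each initial point the equation $c'=v(c)$ has a local forward solution in $A\cap V$. This is Nagumo's theorem [7]; see also [1].

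**Lemma 2.1.** *Let $0\le\alpha\le1$ and $x\in\mathbb R^d$, $d\ge1$. If $F\subset\mathbb R^d$ has $\sigma$-finite (resp., zero) $\mathcal H^{d-1+\alpha}$ measure, then $\{t>0:x+th\in F\}$ has $\sigma$-finite (resp., zero) $\mathcal H^\alpha$ measure for a dense set of $h\in\mathbb R^d$.*

*Proof.* This is clear for $d=1$. For $d\ge2$, use the inequality
$$\int^*\mathcal H^\alpha(G\cap f^{-1}(z))\,dz\le C_f\,\mathcal H^{d-1+\alpha}(G),$$
valid for Lipschitz maps $f:G\to\mathbb R^{d-1}$ [6, Theorem 7.7]. Apply it to the radial projection from $x$, on countably many annuli and in charts of the sphere. ∎

For an interval $I=[t,t']$, write $\Delta\psi(I):=\psi(t)+\psi(t')-2\psi(\frac{t+t'}2)$.

**Lemma 2.2.** *Let $F\subset\mathbb R$. In each of the following cases there is a convex $\psi:\mathbb R\to\mathbb R$ that satisfies $\Delta\psi(I)\ge|I|^2/4$ for all $I$ and has the stated property.*

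(i) *If $0<\alpha\le1$ and $\mathcal H^\alpha(F)=0$, then $\limsup_j\Delta\psi(I_j)/|I_j|^{1+\alpha}=\infty$ whenever $|I_j|=2^{-j}$ and the $I_j$ have a common point in $F$.*

(ii) *If $0\le\alpha<1$ and $F$ has $\sigma$-finite $\mathcal H^\alpha$ measure, then $\limsup_{r\downarrow0}\Delta\psi([t-r,t+r])/r^{1+\alpha}>0$ for every $t\in F$.*

*Proof.* (i) For each $n$, cover $F$ by a countable family $\mathcal J_n$ of nondegenerate intervals with $\sum_{J\in\mathcal J_n}|J|^\alpha<2^{-n}$. Let
$$\psi''=1+\sum_n n\sum_{J\in\mathcal J_n}|J|^{\alpha-1}\mathbf 1_{3J},$$
where $3J$ is the concentric triple of $J$. The double sum is integrable. If the common point lies in $J\in\mathcal J_n$, choose $j$ with $|J|/2<|I_j|\le|J|$. Then $I_j\subset3J$, so $\Delta\psi(I_j)\ge n|I_j|^{1+\alpha}/8$.

(ii) Cover $F$ by Borel sets $F_i$ of finite measure. Choose $c_i>0$ so that $\mu=\sum_ic_i\mathcal H^\alpha|_{F_i}$ is finite. The upper $\alpha$-density of $F_i$ is positive almost everywhere on $F_i$ [6, Theorem 6.2]. Hence $\limsup_{r\downarrow0}r^{-\alpha}\mu([t-r,t+r])>0$ on $F$ outside an $\mathcal H^\alpha$-null set $F_0$. A convex function $\psi_1$ with second derivative $\mu$ satisfies
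$$\Delta\psi_1([t-r,t+r])\ge\tfrac r2\,\mu([t-r/2,t+r/2]).$$
If $\alpha>0$, add to $\psi_1$ the function given by (i) for $F_0$. If $\alpha=0$, then $F_0$ is empty, and we add $t^2/2$. ∎

## 3. Criteria for local convexity

The first lemma adapts the classical perturbation proof of Schwarz's convexity criterion; see [16].

**Lemma 3.1.** *Let $1\le p<2$, let $\varphi$ be continuous on an interval, and let $F$ have $\sigma$-finite $\mathcal H^{p-1}$ measure. Suppose that $\Delta\varphi([t-r,t+r])\ge-o(r^p)$ at every interior point $t$, and that the same holds with exponent $2$ when $t\notin F$. Then $\varphi$ is convex.*

*Proof.* Take $\psi$ from Lemma 2.2(ii) and $\varepsilon>0$. At each interior $t$, there are arbitrarily small $r$ with $\Delta(\varphi+\varepsilon\psi)([t-r,t+r])>0$. Thus $\varphi+\varepsilon\psi$ minus an affine function never has an interior local maximum, so $\varphi+\varepsilon\psi$ is convex. Let $\varepsilon\downarrow0$. ∎

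The next two lemmas provide a counterpart for sets. For a bounded linear map $\Pi:X\to\mathbb R^d$, put
$$e_\Pi(x,y):=d\big(m,A\cap\Pi^{-1}(\Pi m)\big),\qquad m=\tfrac12(x+y).$$

**Lemma 3.2.** *Let $\ell\in X^*$ have norm one, and let $x,y\in A$ satisfy $s:=\ell(y-x)>0$ and $\|y-x\|\le2s$. Suppose that $0<\beta\le s/4$ and that $d(y-u,T(A,u))<\beta$ for all $u\in A$ with $\|y-u\|\le4s$. Then $e_\ell(x,y)\le8\beta$.*

*Proof.* Put $t(u)=\ell(u-x)/s$ and $Pv=v-\ell(v)(y-x)/s$, so that $\|P\|\le3$. On the closed set $Z=\{u\in A:0\le t(u)\le1/2\}$, consider
$$G(u)=\|P(u-x)\|-16\beta t(u).$$
Since $G(x)=0$, Ekeland's principle gives $u\in Z$ such that $G(u)\le0$ and
$$G(u')\ge G(u)-\frac{\beta}{6s}\|u'-u\|\quad\text{for all }u'\in Z.\tag{3.1}$$
In particular, $\|P(u-x)\|\le8\beta$. The identity $y-u=(1-t(u))(y-x)-P(u-x)$ then gives $\|y-u\|\le4s$.

Suppose that $t(u)<1/2$. Choose $h=y-u+w\in T(A,u)$ with $\|w\|<\beta$. Then $\ell(h)/s>1/4$ and $\|h\|\le5s$. There are points $u_n=u+\tau_nh+o(\tau_n)\in A$ with $\tau_n\downarrow0$, and they eventually belong to $Z$. Since
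$$P(u_n-x)=(1-\tau_n)P(u-x)+\tau_nPw+o(\tau_n),$$
we get $G(u_n)-G(u)\le-\beta\tau_n+o(\tau_n)$, contrary to (3.1). Hence $t(u)=1/2$, and $u-\frac12(x+y)=P(u-x)$ has norm at most $8\beta$. ∎

**Lemma 3.3.** *Let $1<p\le2$, $\kappa\ge1$, and $b\in A$, and suppose that*
$$d(x-u,T(A,u))\le\|x-u\|^p\quad\text{for all }x,u\in A\cap B(b,\delta).\tag{3.2}$$
*Put $E=E^*(A)\cap B(b,\delta)$. There is $r>0$ with the following property. Let $x,y\in A\cap B(b,r)$ be distinct, and let $\ell$ have norm one with $\ell(y-x)=\|y-x\|$. Then $\frac12(x+y)\in A$, provided that some bounded linear $\Pi:X\to\mathbb R^d$ satisfies*

(a) *$e_\Pi\le\kappa e_\ell$ on pairs from $A\cap B(b,\delta)$;*

(b) *$F:=\{t\in[0,1]:\Pi(x+t(y-x))\in\Pi(E)\}$ is $\mathcal H^{p-1}$-null.*

*Proof.* Write $e=e_\Pi$ and $R=\|y-x\|<2r$. Say that $x',y'\in A$ form a *pair over* $I=[t,t']\subset[0,1]$ if
$$\Pi x'=\Pi(x+t(y-x)),\qquad \Pi y'=\Pi(x+t'(y-x)).$$
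Its *slope* is $(y'-x')/(R|I|)$. Call the pair *admissible* if $x'\in B(b,\delta/2)$ and its slope is within $1/3$ of $(y-x)/R$.

For an admissible pair, $s=\ell(y'-x')$ lies between $\frac23R|I|$ and $\frac43R|I|$, and $\|y'-x'\|\le2s$. For small $r$, Lemma 3.2 with $\beta=(5s)^p$, together with (a), gives
$$e(x',y')\le C(R|I|)^p,\tag{3.3}$$
where $C$ depends only on $\kappa$. If admissible pairs converge to a point outside $E$, then for every $\varepsilon>0$ we may eventually take $\beta=\varepsilon(5s)^2$. Along such pairs,
$$e(x',y')=o(|I|^2).\tag{3.4}$$

We next subdivide an admissible pair $(x',y')$ over $I$, with midpoint $m$. Given $0<\gamma<(R|I|)^p$, choose $u$ realizing $e(x',y')$ within $\gamma$. Then choose $u_1$ and $u_2$ realizing $e(x',u)$ and $e(u,y')$ within $\gamma$. The pairs $(x',u)$, $(u_1,u_2)$, $(u,y')$ lie over the left, middle, and right halves $I_-,I_0,I_+$ of $I$.

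By (3.3), applied first to $(x',y')$ and then to the two outer pairs, this step changes slopes by at most $C'(R|I|)^{p-1}$. It moves left endpoints by at most $C'R|I|$. Here $C'$ depends only on $\kappa$. Both bounds are summable under repeated halving, with sums that tend to zero with $r$. Fix $r$ so small that, inductively, all pairs obtained from $(x,y)$ are admissible.

The identity
$$\frac{u_1+u_2}2-m=\frac{u-m}2+\frac12\Big(u_1-\frac{x'+u}2\Big)+\frac12\Big(u_2-\frac{u+y'}2\Big)$$
and the triangle inequality yield
$$e(x',y')\le e(x',u)+2e(u_1,u_2)+e(u,y')+3\gamma.\tag{3.5}$$
Take $\psi$ from Lemma 2.2(i) for $F$. Expanding second differences gives
$$\Delta\psi(I)=\Delta\psi(I_-)+2\Delta\psi(I_0)+\Delta\psi(I_+).\tag{3.6}$$

Suppose that $e(x,y)>0$, and choose $\varepsilon>0$ with $e(x,y)>\varepsilon\Delta\psi([0,1])$. By (3.5) and (3.6), with $\gamma$ small enough, the inequality $e>\varepsilon\Delta\psi$ passes from a pair to one of its three successors. We obtain pairs $(x_j,y_j)$ over nested intervals $I_j$ of length $2^{-j}$ such that
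$$e(x_j,y_j)>\varepsilon\Delta\psi(I_j).$$
They converge to some $z\in A$, and $\Pi z=\Pi(x+t(y-x))$ for the common point $t$ of the intervals. If $z\notin E$, the bound $\Delta\psi(I_j)\ge|I_j|^2/4$ contradicts (3.4). If $z\in E$, then $t\in F$, and Lemma 2.2(i) contradicts (3.3). Hence $e(x,y)=0$. ∎

**Lemma 3.4.** *Let $U$ be an open ball, let $k\ge1$ be an integer, and put*
$$A_k:=\{u\in A\cap U:\dim\operatorname{span}T(A,u)\ge k\}.$$
*Suppose that $A$ is convex near every point of $A_k$. Then every component of $A\cap U$ that meets $A_k$ is convex, is contained in $A_k$, and is open and closed in $A\cap U$.*

*Proof.* For $b\in A_k$, choose a $k$-simplex $D\subset A\cap U$ containing $b$. Let
$$Q=\{z\in A\cap U:\operatorname{conv}(D\cup\{z\})\subset A\}.$$
This set is closed in $A\cap U$ and star-shaped about $b$.

Let $z\in Q$. The compact convex set $K=\operatorname{conv}(D\cup\{z\})$ has dimension at least $k$, so $K\subset A_k$. By compactness, there is $\varepsilon>0$ such that $A\cap B(u,2\varepsilon)$ is convex for all $u\in K$. Then $A\cap(K+\varepsilon B_X)$ is closed, connected, and locally convex, hence convex by [5]. It contains $D$ and a neighborhood of $z$ in $A$. Therefore $Q$ is open in $A\cap U$.

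Thus $Q$ is the component of $b$, and $Q\subset A_k$. Since $b$ may be replaced by any point of $Q$, the component is star-shaped about each of its points. ∎

## 4. Main results

**Theorem 4.1.** *Let $\dim X<\infty$ and $1\le p<2$. Suppose that $A$ has the weak $p$-order C-Shapiro property around $a\in A$ and is not convex near $a$. Put $k=k(A,a)$. Then $E(A)\cap U$ has non-$\sigma$-finite $\mathcal H^{s(k,p)}$ measure for every neighborhood $U$ of $a$.*

*Proof.* Give $X$ a Euclidean norm and write $T(u)=T(A,u)$. Since $a$ is not isolated, $k\ge1$. Suppose that the conclusion fails. Choose an open ball $U$ about $a$ such that:

- (1.3) holds on $A\cap U$;
- $\dim\operatorname{span}T(u)\le k$ on $A\cap U$;
- $E:=E(A)\cap U$ has $\sigma$-finite $\mathcal H^{s(k,p)}$ measure.

Define $A_k$ as in Lemma 3.4. Then $a\in\operatorname{cl}A_k$.

*Step 1. Near each $b\in A_k$, the set $A$ lies in $b+L$, where $L=\operatorname{span}T(b)$.*

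Let $\pi$ be the orthogonal projection onto $L$. Choose a $k$-simplex in $T(b)$ and a closed ball $D$ of $L$, with center $h_0$, in its relative interior. By (F1), $T(u)$ contains vectors close to the vertices of this simplex for all $u\in A$ near $b$. Their convex hull lies in $T(u)$, and its projection contains $D$.

Since $\dim\operatorname{span}T(u)\le k$, this span is the graph of a linear map $\Lambda(u):L\to L^\perp$. These maps are uniformly bounded, $\Lambda(b)=0$, and
$$h+\Lambda(u)h\in T(u)\quad\text{for all }h\in D.$$
They also depend continuously on $u$. Indeed, if $u_j\to u$ in $A$, then (F1) gives $h_j\to h$ with $\Lambda(u_j)h_j\to\Lambda(u)h$. Boundedness then gives $\Lambda(u_j)h\to\Lambda(u)h$.

By (F3) and continuation of solutions with bounded speed, there is $t_0>0$ with the following property. For every $u\in A$ close to $b$ and every $h\in D$, the problem
$$c'=h+\Lambda(c)h,\qquad c(0)=u,$$
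has a solution on $[0,t_0]$ in a fixed compact subset of $A\cap U$. Write $c(t)=u+th+w(t)$ with $w(t)\in L^\perp$. The linear map $v\mapsto v-\pi v-\Lambda(c(t))\pi v$ vanishes on $T(c(t))$. Hence
$$\|w(t')-w(t)-(t'-t)w'(t)\|\le C\,d\big(c(t')-c(t),T(c(t))\big).$$
For fixed $t$, the right side is $o(|t'-t|^p)$. It is $o(|t'-t|^2)$ unless $\pi u+th\in\pi(E)$.

Since $s(k,p)\le(k-1)+(p-1)$, Lemma 2.1 applies to $\pi(E)\subset L$. For a dense set of $h\in D$, Lemma 3.1 therefore applies to every coordinate of $w$ and of $-w$. Thus $w(t)=t\Lambda(u)h$. By closedness, $A\cap U$ contains the $k$-dimensional disc
$$D_u:=\{u+t_0(h+\Lambda(u)h):h\in D\}.$$

At the center $z=b+t_0h_0$ of $D_b$ we have $T(z)\supset L$, so $T(z)=L$. Let $u_j\to b$ in $A$. For large $j$ there is $z_j\in D_{u_j}$ with $\pi z_j=\pi z$, and $z_j\to z$. Eventually $z_j=z$, since otherwise $T(z)$ would contain a unit vector of $L^\perp$. It follows that $D_{u_j}\subset z+T(z)=b+L$. As $u_j$ belongs to the affine hull of $D_{u_j}$, this proves the claim.

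*Step 2. The set $A$ is convex near each $b\in A_k$.*

Work in $b+L$. By (F2), either $b$ is an interior point or $A$ is locally the epigraph of a Lipschitz function $f$ on a ball of $\mathbb R^{k-1}$. Only the second case, with $k\ge2$, needs an argument.

At $u=(x,f(x))$, the closed convex cone $T(u)$ contains $(0,1)$ in its interior and does not contain $(0,-1)$. It therefore has a normal of the form $(\xi,-1)$. Condition (1.3) gives
$$f(x')-f(x)-\langle\xi,x'-x\rangle\ge-o(\|x'-x\|^p),$$
with exponent $2$ if $u\notin E$. The exceptional points $x$ have $\sigma$-finite $\mathcal H^{k-2+p-1}$ measure. By Lemmas 2.1 and 3.1, for each $x$ the function $f$ is convex on $[x,x']$ for a dense set of $x'$. Continuity shows that $f$ is convex.

*Step 3. The point $a$ belongs to $A_k$.*

Otherwise, Lemma 3.4 gives distinct convex components $Q_j$ of $A\cap U$, each open and closed in $A\cap U$, with $d(a,Q_j)\to0$. After passing to a subsequence, their closures converge in the Hausdorff metric to a compact convex set $K$ with $a\in K\subset A$.

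Choose $b\in U\cap\operatorname{ri}K$. After discarding at most one index, $b\notin\operatorname{cl}Q_j$. Let $u_j$ be the projection of $b$ onto $\operatorname{cl}Q_j$. Then $u_j\to b$, and we may assume that
$$\frac{u_j-b}{\|u_j-b\|}\to\nu\in T(b).$$
The projection inequalities give $\langle\nu,z-b\rangle\ge0$ for all $z\in K$. Since $b\in\operatorname{ri}K$, the vector $\nu$ is orthogonal to $K-b$.

Let $v_j$ be the projection of $b+\nu$ onto $\operatorname{cl}Q_j$. These points converge to the projection of $b+\nu$ onto $K$, which is $b$. For large $j$, therefore, $v_j\in Q_j$ and $T(v_j)=T(Q_j,v_j)$. By (F1), choose $h_j\in T(v_j)$ with $h_j\to\nu$. Then
$$0\ge\langle b+\nu-v_j,h_j\rangle\to1,$$
which is impossible.

Steps 2 and 3 show that $A$ is convex near $a$, contrary to the hypothesis. ∎

Taking $p=1$ and an empty set of curved points gives the following.

**Corollary 4.2.** *If $\dim X<\infty$ and $A$ has the weak 2-order C-Shapiro property around $a$, then $A$ is convex near $a$.*

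For the two-point property, no restriction on the space is needed. The set estimated is now $E^*(A)$.

**Theorem 4.3.** *Let $X$ be a Banach space and $1<p\le2$. Suppose that $A$ has the $p$-order Shapiro property at $a$ and is not convex near $a$. Then*
$$\mathcal H^{s(k,p)}(E^*(A)\cap U)>0$$
*for every neighborhood $U$ of $a$ and every integer $0\le k\le k(A,a)$. In particular, $E^*(A)\cap U$ has infinite Hausdorff dimension if $k(A,a)=\infty$.*

*Proof.* Suppose that the measure is zero. We may take $U=B(a,\delta)$, with (3.2) valid for $b=a$.

If $k\le2$, then $s(k,p)=p-1$. Lemma 3.3 applies to every sufficiently short chord near $a$, with $\Pi=\ell$ and $\kappa=1$. Since $A$ is closed, it is convex near $a$, a contradiction.

Let $k\ge3$, and let $b\in A_k$, with $A_k$ as in Lemma 3.4. Choose independent vectors $h_1,\dots,h_k\in T(A,b)$. Choose a bounded linear $\Pi:X\to\mathbb R^{k-1}$ that maps them to the vertices of a simplex with $0$ in its interior.

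There are points $z_i=b+\tau_ih_i'\in A\cap U$ with $\tau_i>0$ and $\|h_i'-h_i\|$ arbitrarily small. For $u\in A\cap U$,
$$d\Big(\frac{z_i-u}{\tau_i},T(A,u)\Big)\le\frac{\|z_i-u\|^p}{\tau_i}.$$
The right side tends to $\tau_i^{p-1}\|h_i'\|^p$ as $u\to b$. Hence $d(h_i,T(A,u))\to0$. Consequently there is $c>0$ such that, for all $u\in A$ near $b$ and all unit vectors $w\in\mathbb R^{k-1}$,
$$\langle w,\Pi h\rangle\ge2c\quad\text{for some }h\in T(A,u)\cap B_X.\tag{4.1}$$

Let $z\in A$ be near $b$ and let $v$ be near $\Pi b$. Ekeland's principle gives $u\in A$ with $c\|u-z\|\le\|\Pi z-v\|$ that minimizes $u'\mapsto\|\Pi u'-v\|+c\|u'-u\|$ on $A$. By (4.1), $\Pi u=v$. Thus
$$d(z,A\cap\Pi^{-1}(v))\le\|\Pi z-v\|/c.\tag{4.2}$$
It follows that $d(m,A\cap\Pi^{-1}(\Pi m))\le\kappa\,d(m,A)$ for $m$ near $b$, where $\kappa=1+\|\Pi\|/c$. This gives condition (a) of Lemma 3.3 on a small ball about $b$ contained in $U$.

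Let $x,y\in A$ be close to $b$. By (4.2), small perturbations of $y$ within $A$ realize all small perturbations of $\Pi y$. By Lemma 2.1, arbitrarily small such perturbations satisfy condition (b). Lemma 3.3 and closedness give $\frac12(x+y)\in A$. Hence $A$ is convex near every point of $A_k$.

Finally, every $b\in A$ sufficiently close to $a$ is joined to $a$ by a path in $A\cap U$. Indeed, repeatedly insert the approximate midpoints supplied by Lemma 3.2, using a norming functional for each chord. At stage $j$, consecutive points are at distance at most $(2/3)^j\|b-a\|$. The resulting map on dyadic parameters therefore extends continuously and stays in $U$.

Since $a\in\operatorname{cl}A_k$, Lemma 3.4 now gives $a\in A_k$. Thus $A$ is convex near $a$, again a contradiction. ∎

**Corollary 4.4.** *A closed subset of a Banach space is convex near $a$ if it has the 2-order Shapiro property around $a$, or the $p$-order Shapiro property at $a$ for some $p>2$.*

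*Proof.* The second hypothesis implies the first. Apply Theorem 4.3 with $p=2$ and $k=0$. ∎

## 5. Sharpness of the bounds

Both examples below satisfy
$$DM(0,u)(\mathbb R)\subset T(M(0),u)\quad\text{for all }u\in M(0).\tag{5.1}$$
In particular, $\eta(M;0,0)=\infty$.

**Example 5.1.** *For each integer $k\ge1$ and each $p\in[1,2)$, there is a closed multifunction $M:\mathbb R\rightrightarrows\mathbb R^{\max\{k,2\}}$, with graph $\Gamma$, such that:*

(i) *$\Gamma$ has the weak $p$-order C-Shapiro property everywhere, and $k(\Gamma,0)=k$;*

(ii) *$E(\Gamma)$ has Hausdorff dimension $s(k,p)$;*

(iii) *(5.1) holds, but $M$ is not $q$-order calm at $(0,0)$ for any $q>0$.*

*Proof.* Put $\alpha=p-1$. Let $K\subset[0,1]$ be the symmetric Cantor set whose $j$th stage consists of $2^j$ intervals of length
$$l_j=\big((1+j/j_0)2^{-j}\big)^{1/\alpha}\quad(\alpha>0),\qquad l_j=3^{-j^2}\quad(\alpha=0).$$
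Here $j_0$ is large enough that $l_{j+1}<l_j/2$. These covers show that $\dim_HK\le\alpha$.

Let $\mu$ be the natural probability measure on $K$. If $l_{j+1}<|I|\le l_j$, then $\mu(I)\le2^{1-j}$. Hence $\mu(I)=o(|I|^\alpha)$ uniformly. Define
$$\varphi(t)=\int(t-\tau)_+\,d\mu(\tau),\qquad \chi(t)=\int(t-\tau)_+e^{-1/\varphi(\tau)}\,d\mu(\tau).$$
Both functions vanish for $t\le0$ and are locally affine off $K$. Their derivatives have modulus of continuity $o(r^\alpha)$. Moreover,
$$0<\chi(t)\le e^{-1/\varphi(t)}\varphi(t)\quad\text{for }t>0.\tag{5.2}$$

Put $m=\max\{k-2,0\}$. Let $c=0$ if $k=1$, and $c=1$ otherwise. Set
$$S=\{(t,v):-c\varphi(t)\le v\le0\}\times\mathbb R^m,$$
$$\Gamma=(\{0\}\times S)\cup\big(\{(\chi(t),t,\varphi(t)):t\in\mathbb R\}\times\mathbb R^m\big).$$
Then $M(0)=S$.

The two parts of $\Gamma$ coincide for $t\le0$ and are disjoint for $t>0$. Near a point with $t\ne0$, the set $\Gamma$ is either convex or is given, in coordinates $(y,t,v,\zeta)$, by one of the systems
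$$y=\chi(t),\ v=\varphi(t);\qquad\qquad y=0,\ v\ge-\varphi(t).$$
It is therefore Clarke regular there, and Taylor's formula gives (1.3).

At a point with $t=0$, put $L=\{0\}\times\mathbb R\times\{0\}\times\mathbb R^m$. Apart from the factor $\mathbb R^m$, the graph is the union of the curves $(\chi(t),t,\varphi(t))$ and $(0,t,-\theta\varphi(t))$, $0\le\theta\le c$. Their derivatives tend uniformly to $(0,1,0)$ as $t\to0$. Hence the Clarke tangent cone contains $L$. Every point of $\Gamma$ is within $2\varphi(t)=o(|t|^p)$ of $L$. Thus (1.3) holds, and both tangent cones equal $L$.

This description proves (i). It also gives $T(\Gamma,(0,u))=\{0\}\times T(S,u)$ for all $u\in S$, which implies (5.1). The point $(t,\varphi(t),0)\in M(\chi(t))$ has distance $\varphi(t)$ from $S$, so (5.2) completes the proof of (iii).

The curved points lie in two Lipschitz images of $K\times\mathbb R^m$. Hence $\dim_HE(\Gamma)\le\alpha+m=s(k,p)$. By (iii) and Theorem 1.1, $\Gamma$ is not convex near $0$. Theorem 4.1 gives the reverse inequality. ∎

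*Remark.* For $1<p<2$, the same $\varphi$ shows that the exponent in Theorem 4.3 is optimal. Take its graph if $k=1$, and $\{(t,v):v\le\varphi(t)\}\times\mathbb R^{k-2}$ if $k\ge2$. These sets satisfy (1.1) by the uniform modulus of $\varphi'$. They are not convex near $0$, and they are locally convex outside a Lipschitz image of $K\times\mathbb R^m$.

In infinite dimensions, two convex sets can meet at a single point and have the same nontrivial tangent cone there. The next construction uses this, in the spirit of the classical examples of disjoint dense operator ranges [4].

**Example 5.2.** *For every infinite-dimensional Banach space $X$, there is a closed $M:\mathbb R\rightrightarrows X$ whose graph has the weak C-Shapiro property of every order at every point, such that (5.1) holds and $M$ is not $q$-order calm at $(0,0)$ for any $q>0$.*

*Proof.* Take a normalized basic sequence $(e_n)$ in $X$. Define the compact injective operator $J:\ell_2\to X$ by $Ja=\sum_n4^{-n}a_ne_n$. With $v=(2^{-n})_n$, let
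$$K=J\{a:\|a\|^2\le\langle v,a\rangle\},\qquad X_0=\operatorname{cl}J(\ell_2).$$
The set $K$ is compact and convex, and $K\cap(-K)=\{0\}$.

The cone generated by $K$ contains $Ja$ whenever $\langle v,a\rangle>0$. For arbitrary $a$ and $c>-\langle v,a\rangle$, it therefore contains $Ja+c2^{-n}e_n$, which tends to $Ja$. Hence
$$T(K,0)=T(-K,0)=X_0.$$

Fix $e\in-K$ with $e\ne0$, and put $\rho(t)=d(te,K)$ for $t\ge0$. This convex function vanishes only at $0$, so it is increasing. The function $g(t)=\int_0^t\exp(-1/\rho(\tau))\,d\tau$ is increasing and convex, is positive for $t>0$, and satisfies $g(t)=o(t)$ as $t\downarrow0$. Let $\operatorname{gph}M$ be the union of the closed convex sets
$$\Gamma_1=\mathbb R_+\times K,\qquad\Gamma_2=\{(y,x):x\in-K,\ y\ge g(\|x\|/\|e\|)\}.$$

Their intersection is $\mathbb R_+\times\{0\}$. At a point $(y,0)$ of the intersection they have the same tangent cone, namely $\mathbb R\times X_0$ if $y>0$ and $\mathbb R_+\times X_0$ if $y=0$. Splitting a sequence in the union between the two sets shows that this cone is also the Clarke tangent cone of the union. Near every other point, the union is convex. Thus, at every base point, the left side of (1.3) vanishes on a neighborhood.

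We have $M(0)=K$ and $T(\operatorname{gph}M,(0,u))=\mathbb R_+\times T(K,u)$ for $u\in K$, which gives (5.1). Finally, for $0<t\le1$,
$$te\in M(g(t)),\qquad d(te,M(0))=\rho(t),\qquad g(t)\le\exp(-1/\rho(t)).$$
This rules out calmness of every order. ∎

## 6. Application to calmness

**Theorem 6.1.** *Let $X$ and $Y$ be finite dimensional and $1\le p<2$. Suppose that the graph $\Gamma$ of a closed $M:Y\rightrightarrows X$ has the weak $p$-order C-Shapiro property around $\bar z=(\bar y,\bar x)$, and put $k=k(\Gamma,\bar z)$. If $E(\Gamma)$ has $\sigma$-finite $\mathcal H^{s(k,p)}$ measure near $\bar z$, then*
$$\tau(M;\bar y,\bar x)=1/\eta(M;\bar y,\bar x).$$
*For every $k\ge1$ and every such $p$, the conclusion can fail if the measure hypothesis is weakened to $\dim_HE(\Gamma)\le s(k,p)$.*

*Proof.* By Theorem 4.1, $\Gamma$ is convex near $\bar z$, so Theorem 1.1 applies. Example 5.1 proves the last assertion. ∎

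**Theorem 6.2.** *Let $X$ be a Banach space with $\dim X\ge2$, and let $p\ge1$. The following are equivalent.*

(i) *Every closed $M:\mathbb R\rightrightarrows X$ whose graph has the weak $p$-order C-Shapiro property around $(\bar y,\bar x)$, and for which $\eta(M;\bar y,\bar x)>0$, is calm at $(\bar y,\bar x)$.*

(ii) *$p\ge2$ and $\dim X<\infty$.*

*When (ii) holds, every graph in (i) is convex near $(\bar y,\bar x)$.*

*Proof.* Under (ii), apply Corollary 4.2 and Theorem 1.1. If $p<2$, place Example 5.1 with $k=1$ in a two-dimensional subspace of $X$. If $\dim X=\infty$, use Example 5.2. ∎

The lower bounds also delimit the higher-order theory in [13]. Proposition 5.1 there obtains $p$-order calmness, for $p>1$, from the $p$-order Shapiro property of the graph and the condition
$$DM(\bar y,u)(Y)\subset T(M(\bar y),u)\quad\text{for all }u\in M(\bar y)\text{ near }\bar x.\tag{6.1}$$
For $p>2$, these hypotheses force the distance being estimated to vanish.

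**Corollary 6.3.** *Let $M:Y\rightrightarrows X$ be a closed multifunction between Banach spaces. If its graph has the $p$-order Shapiro property at $(\bar y,\bar x)$ for some $p>2$, then the graph is convex near this point. If (6.1) also holds, then $x\in M(\bar y)$ for every $(y,x)\in\operatorname{gph}M$ near $(\bar y,\bar x)$.*

*Proof.* Local convexity follows from Corollary 4.4. Suppose that $(y,x)$ is a nearby point of the graph with $x\notin M(\bar y)$. The approximate projection theorem [13, Theorem 4.1], valid for every nonempty closed subset of a Banach space, gives $u\in M(\bar y)$ such that
$$\tfrac12\|x-u\|\le\min\{d(x,M(\bar y)),\ d(x-u,T(M(\bar y),u))\}.$$
The first bound keeps $u$ near $\bar x$. Local convexity and (6.1) then give
$$x-u\in DM(\bar y,u)(y-\bar y)\subset T(M(\bar y),u).$$
The second bound forces $x=u$, a contradiction. ∎
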